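\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{thmA}{Theorem A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cdet}{C_{\mathrm{det}}}
\newcommand{\Cmax}{C_{\mathrm{max}}}
\newcommand{\Comn}{C_{\mathrm{omn}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Exact Read Threshold of the Binary Adversarial Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reliable communication over the binary \textit{adversarial wiretap channel} (AWTC), where a computationally unbounded adversary reads a fraction $r$ of the codeword bits and then flips a fraction $p\in(0,1/2)$. The binary symmetric channel capacity $1-H_2(p)$ is known to be achievable under the average error criterion when $r<1-H_2(p)$.

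We prove the converse. Even if the encoder has unlimited private randomness, the average error capacity equals $1-H_2(p)$ if and only if $r\le 1-H_2(p)$. Past this threshold, deterministic codes fall at once to the capacity against an omniscient adversary, whereas stochastic codes lose only $\Theta(\delta/\log(1/\delta))$ in rate when $r$ exceeds the threshold by a small $\delta$. Under the maximal error criterion, the capacity is below $1-H_2(p)$ for every $r>0$. Our upper and lower bounds for stochastic codes leave a gap for fixed $p$. As $p\to1/2$ with $r/(1-H_2(p))$ fixed, they determine the capacity under both criteria up to $o(1-H_2(p))$. The converse extends to adversaries who observe the codeword through any symmetric discrete memoryless channel. The main tool is an attack that turns a good enough estimate of the codeword into a decoding error, even when the adversary cannot decode.
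\end{abstract}

\section{Introduction}

How much may an adversary learn about a codeword before its errors become more harmful than random errors? We study this question for the binary adversarial wiretap channel $\mathrm{AWTC}_{p,r}$ \cite{WS,Wang}. Alice sends an $n$-bit codeword to Bob. An adversary who knows the code reads $rn$ bits of its choice and then flips up to $pn$ bits of its choice. Alice and Bob share no secret. Since the adversary can flip bits at random, no rate above the binary symmetric channel (BSC) capacity
\[
r_0\triangleq 1-H_2(p)
\]
is achievable, where $H_2$ is the binary entropy function.

Random codes achieve $r_0$ whenever $r<r_0$ \cite{Wang,DJL}. Ruzomberka, Nikbakht, Brinton and Poor \cite{RNBP} call this the \textit{less noisy region}, and show that the efficiently encodable pseudolinear codes of Guruswami and Indyk \cite{GI} achieve $r_0$ throughout it. These proofs stop at $r=r_0$ because the adversary can then decode a random code. That does not rule out better codes. Alice might, for example, randomize her codeword to keep the adversary uncertain, or hide a short key in it with which Bob can select the right message from a list. We show that no scheme achieves $r_0$ once $r>r_0$, and we quantify what is lost.

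\subsection{Three Notions of Capacity}

A code is \textit{stochastic} if its encoder may use private randomness, and \textit{deterministic} otherwise. Let $C(p,r)$ be the capacity of stochastic codes when the error probability is averaged over a uniform message. Let $\Cdet(p,r)$ be the same quantity for deterministic codes, which is the setting of \cite{RNBP}. Let $\Cmax(p,r)$ be the capacity of stochastic codes when every message must be decoded with high probability, which is the guarantee in \cite{GS}. For $r=0$ all three equal $r_0$ \cite{CN,GS}, in line with Ahlswede's results for arbitrarily varying channels \cite{Ahlswede}.

We also write $\Comn(p)$ for the best asymptotic rate of binary codes that correct every pattern of $pn$ errors. It is unknown for $p<1/4$, but it is smaller than $r_0$ by the Elias--Bassalygo bound \cite{Bassalygo}, and it is $0$ for $p\ge1/4$ by the Plotkin bound.

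\subsection{Results}

The following summarizes the results stated formally in Section~\ref{sec:formal}.

\begin{thmA}
Let $p\in(0,1/2)$ and $J(x)=1-H_2(\frac{1-x}{2})$.
\begin{enumerate}
\item $C(p,r)=r_0$ if and only if $r\le r_0$. As $\delta\downarrow0$, the loss $r_0-C(p,r_0+\delta)$ is $\Theta(\delta/\log(1/\delta))$, with the leading constant determined up to a factor $H_2(p)/(2p)$.
\item $\Cdet(p,r)=\Comn(p)$ for every $r>r_0$.
\item $\Cmax(p,r)<r_0$ for every $r>0$.
\item If $r=\rho r_0$ for a fixed $\rho>0$ and $p\to1/2$, then, with $\beta$ ranging over $[0,1]$,
\[
\frac{C(p,r)}{r_0}\to\max\{\beta^2:\rho J(\beta)\le\beta^2\},
\qquad
\frac{\Cmax(p,r)}{r_0}\to\max_\beta\,[\beta^2-\rho J(\beta)].
\]
\end{enumerate}
\end{thmA}

For example, when $p=1/4$ we have $r_0\approx0.189$. At $r=0.2$ our bounds give $0.176\le C\le0.183$, while $\Cdet=0$. Part 3 shows that the guarantee of Guruswami and Smith \cite{GS}, namely rates approaching $r_0$ with small error for every message, cannot be extended to any positive read fraction, even by inefficient codes.

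The converse also applies to \textit{myopic} adversaries, who see the codeword through a memoryless side channel. Dey, Jaggi and Langberg \cite[Theorem III.11]{DJL} showed that $r_0$ is achievable when a symmetric side channel has capacity below $r_0$. We show that it is not achievable when that capacity exceeds $r_0$. For a BSC side channel, the capacity of stochastic codes is discontinuous at the threshold (Theorem~\ref{thm:myopic}).

\subsection{Related Work \& Discussion}

The closest converse is \cite[Theorem III.2]{DJL}: against a BSC side channel with crossover probability below $p$, deterministic codes achieve only $\Comn(p)$. There the adversary can run Bob's decoder and learn the codeword. This argument does not cover stochastic codes, a case left open in \cite{DJL}. Nor does it cover the AWTC just above $r_0$, where the adversary cannot simulate Bob's channel. For stochastic codes, the capacity at $r=1$ is $\Comn(p)$ \cite[Section 5]{DJLS16}. A sufficient condition for a myopic channel to have zero capacity is given in \cite{Budkuley}. We know of no earlier bound below $r_0$ on $C(p,r)$ for $r$ near $r_0$, or on $\Cmax(p,r)$ for $r$ near $0$.

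Our lower bounds pass a codeword through artificial noise. Ruzomberka, Wang and Love \cite[footnotes 5 and 8]{RWL} proposed this scheme for $r>r_0$ and stated its rate without proof. They also observed that a random deterministic code leaves the adversary effectively omniscient there. We analyze the scheme for pseudolinear codes, under an additional condition on the noise level, by adapting the moment argument of \cite{RNBP}. The rate $r_0-r$ under the maximal error criterion appears in \cite{RNBLP}. Our main contribution is therefore the upper bounds.

The upper bounds use several classical ideas. Lemma~\ref{lem:compare} is the single-letterization behind channel comparisons and wiretap converses \cite{KM,CK}, and Lemma~\ref{lem:area} is a form of the area theorem \cite{AKB}. The attack combines symmetrization \cite{CN} with the Elias--Bassalygo argument, and is related to the attack of \cite{DJLS13} that pushes a codeword toward a second one. The new feature is that our adversary need not know the transmitted codeword.

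We do not determine $C(p,r)$ exactly for fixed $p$ and $r$ slightly above $r_0$; we conjecture that the lower bound of Theorem~\ref{thm:main} is tight there. The exact value of $\Cmax(p,r)$ for small $r>0$, and of $\Cdet(p,r_0)$, also remain open.

\section{Preliminaries and Formal Results}\label{sec:formal}

\subsection{Notation}

Logarithms are to base $2$. We write bits as $\pm1$. The symbols $x\circ y$, $\ip{x}{y}$ and $\|x\|$ denote the coordinatewise product, the inner product and the Euclidean norm. Throughout, $p\in(0,1/2)$ and $\theta\triangleq1-2p$. The function
\[
J(x)=1-H_2\Big(\frac{1-x}{2}\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)\ln2},\qquad x\in[-1,1],
\]
is even and convex, and $r_0=J(\theta)$. The series shows that $J(x)/x^2$ is strictly increasing on $(0,1]$ and that $J(xy)\le y^2J(x)$. In particular, $r_0\le\theta^2$. Mrs.\ Gerber's Lemma \cite{WZ} states that for every $a\in[0,1]$ the function $g_a(y)\triangleq J(aJ^{-1}(y))$ is concave on $[0,1]$, where $J^{-1}$ takes values in $[0,1]$.

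For $\tau\in[0,1]$, let $\kappa(\tau)$ be the positive root of
\[
\kappa+\tau^2\kappa^2=2\theta .
\]
It is continuous in $\tau$ and at most $2\theta$. Since $1+\theta^2>2\theta$, we have $\kappa(\theta)<1$. Finally, define
\[
\Gamma(\beta)\triangleq rJ(\beta)-J(\theta\beta),\qquad C_s(p,r)\triangleq\max_{\beta\in[0,1]}\,[-\Gamma(\beta)].
\]

\subsection{Coding Scheme}

\textit{Encoding and decoding:} A code of rate $R$ maps a message $M$ from a set of size $2^{\lceil Rn\rceil}$ to a possibly random codeword $X\in\{\pm1\}^n$. Bob receives $X\circ e$ and outputs $\phi(X\circ e)$. The error string $e\in\{\pm1\}^n$ must be \textit{admissible}, meaning that $\sum_ie_i\ge\theta n$. Equivalently, at most $pn$ bits are flipped.

\textit{Model of the AWTC:} The adversary selects at most $rn$ coordinates, reads $X$ there, and selects an admissible $e$. It may randomize both choices. Our upper bounds use a read set chosen in advance, and our lower bounds allow each read to depend on the earlier ones. The results thus hold in both models.

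\textit{Myopic model:} A \textit{symmetric channel} is given by a random variable $\Delta$ with finitely many values in $[0,1]$. On input $X_i$ it outputs $(\Delta_i,X_i\xi_i)$. Here $\Delta_i$ is a copy of $\Delta$, the sign $\xi_i\in\{\pm1\}$ has conditional mean $\Delta_i$, and the pairs $(\Delta_i,\xi_i)$ are independent of each other and of $(M,X)$. Every output-symmetric discrete channel with binary input is equivalent to one of this form. Put $J_\Delta(x)\triangleq\E J(\Delta x)$, so that the channel has capacity $J_\Delta(1)$. A myopic adversary selects $e$ after seeing all $n$ outputs.

\textit{Probability of decoding error:} The average error is the supremum over adversaries of $\Pp(\phi(X\circ e)\ne M)$ for uniform $M$. The maximal error is the supremum over adversaries and messages $m$ of this probability given $M=m$. A rate is achievable if there are codes of that rate, one for each $n$, whose error tends to $0$. This defines $C$, $\Cdet$ and $\Cmax$. Every rate below $C$ or $\Cmax$ is achievable under the corresponding criterion, because surplus message bits can be drawn at random. We set $\Comn(p)\triangleq\liminf_n\frac1n\log A(n,2\lfloor pn\rfloor+1)$, where $A(n,d)$ is the largest size of a binary code of length $n$ and distance at least $d$.

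\begin{theorem}[Stochastic codes, average error]\label{thm:main}
Let $r\in[0,1)$ and $\beta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\Gamma(\beta)<0$ and $\theta\beta>r$, then $C(p,r)\ge J(\theta\beta)$.
\item[(b)] If $r>r_0$ and $C(p,r)=J(\theta\beta)$, then
\begin{equation}\label{eq:main}
\Gamma(\beta)\le(r-r_0)\,\frac{q-r}{1-r}
\end{equation}
holds with $q=\kappa(\theta\beta)$. If moreover $r+(1-r)J(\beta)>\kappa(\theta\beta)$, then it holds with $q=\theta$.
\end{enumerate}
\end{theorem}

By Mrs.\ Gerber's Lemma, $\Gamma(\beta)$ is a convex function of $J(\beta)$, with $\Gamma(0)=0$ and $\Gamma(1)=r-r_0$. Hence $\Gamma$ increases wherever it is positive, and \eqref{eq:main} bounds $\beta$ from above.

\begin{theorem}[Deterministic codes]\label{thm:det}
For $r\in(r_0,1]$, $\Cdet(p,r)=\Comn(p)$. The same holds for encoders that use $o(n)$ uniform private bits.
\end{theorem}

\begin{theorem}[Maximal error]\label{thm:max}
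Let $r\in(0,1]$. For every $\beta\in(0,1]$ with $\theta\beta>r$ we have $\Cmax(p,r)\ge-\Gamma(\beta)$. Writing $\Cmax(p,r)=J(\tau)$ with $\tau\ge0$, we also have
\begin{equation}\label{eq:max}
\Cmax(p,r)\le C_s(p,r)+r\kappa(\tau).
\end{equation}
Furthermore, $\Cmax(p,r)<r_0$.
\end{theorem}

For $r\le r_0$, $C_s(p,r)$ is the secrecy capacity of the wiretap channel in which Bob sees a BSC with crossover probability $p$ and the eavesdropper sees each bit with probability $r$ \cite[Theorem 3.1]{Wang}. Since $\kappa\le2\theta$, for $p$ near $1/2$ protecting every message costs almost as much rate as keeping it secret.

\begin{theorem}[Myopic adversaries]\label{thm:myopic}
Consider a myopic adversary whose symmetric side channel has capacity $r$. If $r>0$, then $\Cmax<r_0$. If $r>r_0$, then $C<r_0$. If the side channel is a BSC with crossover probability $\gamma<p$ and $C=J(\theta\beta)$ with $\beta\in[0,1]$, then
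\begin{equation}\label{eq:bsc}
\beta\artanh(\theta\beta)\le\kappa(\theta\beta)\artanh\theta .
\end{equation}
In particular, $C$ is bounded away from $r_0$ uniformly over $\gamma<p$.
\end{theorem}

\begin{corollary}[The threshold]\label{cor:threshold}
$C(p,r)=r_0$ if and only if $r\le r_0$. For fixed $p$ and $\delta\downarrow0$,
\[
\frac{2p}{H_2(p)}-o(1)\le\frac{r_0-C(p,r_0+\delta)}{\ell(\delta)}\le1+o(1),
\qquad
\ell(\delta)\triangleq\frac{\theta\log\frac{1-p}{p}}{r_0}\cdot\frac{\delta}{\log(1/\delta)} .
\]
\end{corollary}

\begin{corollary}[High noise]\label{cor:high}
Fix $\rho>0$ and let $\beta_\rho\triangleq\max\{\beta\in[0,1]:\rho J(\beta)\le\beta^2\}$. As $p\to1/2$,
\[
\frac{C(p,\rho r_0)}{r_0}\to\beta_\rho^2,\qquad
\frac{\Cmax(p,\rho r_0)}{r_0}\to\max_{\beta\in[0,1]}[\beta^2-\rho J(\beta)].
\]
\end{corollary}

The first limit is $1$ for $\rho\le1$ and decreases continuously to $0$ at $\rho=2\ln2$.

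\subsection{Divergence Inequalities}

Let $X$ have any distribution on $\{\pm1\}^n$, and let $O$ consist of the outputs of symmetric channels applied to distinct coordinates of $X$. Write $D(O)$ for the relative entropy of the law of $O$ with respect to the law it would have if $X$ were uniform. Write $D(O|M)$ for the same quantity computed from the law of $X$ given $M$ and averaged over $M$. Then $D(O|M)-D(O)=I(M;O)$.

Suppose that $O_i$ is the output of the channel $\Delta$ on a coordinate $i$ not used in $O$. Given $O$ and $\Delta_i$, the sign in $O_i$ has mean $\Delta_i\E[X_i|O]$. The chain rule gives
\begin{equation}\label{eq:chain}
D(O,O_i)=D(O)+\E J_\Delta(\E[X_i|O]).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $O$ and $O'$ be the outputs of channels $\Delta$ and $\Delta'$ on all coordinates of $X$. If $J_\Delta\le J_{\Delta'}+c$ on $[0,1]$, then $D(O)\le D(O')+cn$.
\end{lemma}
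\begin{proof}
Replace $O'_i$ by $O_i$ one coordinate at a time. By \eqref{eq:chain}, each replacement increases the divergence by at most $c$.
\end{proof}

Now fix a channel $\Delta$ of capacity $r$. For $s\in[0,1]$, let $Z_s$ be the output on $X$ of the \textit{thinned} channel, in which $\Delta$ is replaced by $0$ with probability $1-s$. Thinning replaces $J_\Delta$ by $sJ_\Delta$. Let $Z_{s,\setminus i}$ be $Z_s$ without coordinate $i$, and define
\begin{align*}
K(s)&\triangleq\tfrac1nD(Z_s), & q_n(s)&\triangleq\tfrac1n\E\big\|\E[X|Z_s]\big\|^2,\\
K_M(s)&\triangleq\tfrac1nD(Z_s|M), & \bar q_n(s)&\triangleq\tfrac1n\sum_i\E\big(\E[X_i|Z_{s,\setminus i}]\big)^2 .
\end{align*}
For $s<s'$, one can generate $Z_s$ from $Z_{s'}$. By Jensen's inequality, $q_n$ and $\bar q_n$ are nondecreasing and $\bar q_n\le q_n\le1$.

\begin{lemma}\label{lem:area}
$K$ and $K_M$ are convex and vanish at $0$, and $0\le K'(s)\le r\bar q_n(s)$.
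\end{lemma}
\begin{proof}
Give each coordinate its own thinning parameter $s_i$. By \eqref{eq:chain} the divergence is affine in each $s_i$, and summing the partial derivatives gives
\[
K'(s)=\frac1n\sum_i\E J_\Delta(\E[X_i|Z_{s,\setminus i}]).
\]
This is nondecreasing because $J_\Delta$ is convex, and it is at most $r\bar q_n(s)$ because $J_\Delta(x)\le rx^2$. For $K_M$, condition on $M$ and average.
\end{proof}

We also need two consequences of the concavity of $g_x$. Since $J_\Delta(x)=\E g_x(J(\Delta))$ and $g_x(0)=0$, we have for $x\in[0,1]$
\begin{equation}\label{eq:extreme}
J_\Delta(x)\ge rJ(x),\qquad\text{and, if } r\ge r_0,\qquad \frac{r_0}{r}J_\Delta(x)\le\frac{r_0}{r}g_x(r)\le g_x(r_0)=J(\theta x).
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

Part (a) is proved in the Appendix. Here we prove part (b). We work with a general side channel $\Delta$ of capacity $r$, so that the lemmas also serve for the other theorems. For the AWTC we use the \textit{erasure channel}, in which $\Delta$ is $1$ with probability $r$ and $0$ otherwise.

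\begin{definition}\label{def:reliable}
A \emph{reliable sequence of rate $R$} consists, for infinitely many $n$, of a random pair $(M,X)$ and a decoder with the following properties. The message $M$ lies in a set of size $2^{\lceil Rn\rceil}$ and $\max_m\Pp(M=m)=O(2^{-Rn})$. For every fixed $s<1$, the error probability tends to $0$ uniformly over all randomized maps from $Z_s$ to admissible error strings. For such a sequence, put
\[
Q\triangleq\sup_{s<1}\limsup_nq_n(s),\qquad\bar Q\triangleq\sup_{s<1}\limsup_n\bar q_n(s).
\]
\end{definition}

Every achievable rate yields a reliable sequence. For the AWTC, this is because $Z_s$ reveals at most $rn$ bits with probability $1-o(1)$ when $s<1$. We always have $\bar Q\le Q$. For the erasure channel, $q_n(s)=rs+(1-rs)\bar q_n(s)$, and so
\begin{equation}\label{eq:Q}
Q=r+(1-r)\bar Q .
\end{equation}

\subsection{Overview of Proof of Theorem \ref{thm:main}}

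The number $Q$ measures how well the adversary can estimate the codeword. We bound it from both sides.
\begin{itemize}
\item \textit{A good estimate gives an attack} (Lemmas~\ref{lem:confuse} and \ref{lem:attack}). The adversary samples a fictitious view together with a matching codeword $X'$. It forms a string $F$ from the estimates given by the two views, and applies $e=X'\circ F$. Bob receives $X\circ X'\circ F$, which is symmetric in the two codewords however much of $X$ is unknown. The estimates only determine how many flips are needed. This yields $Q\le\kappa(\theta\beta)$.
\item \textit{A high rate gives a good estimate} (Lemmas~\ref{lem:rate} and \ref{lem:forced}). Once a fraction $r_0$ of the bits has been read, further bits can stay unpredictable only if the encoder has added randomness, and that randomness costs rate. This yields $\Gamma(\beta)\le(r-r_0)\bar Q$.
\item \textit{A sharper bound near the threshold} (Lemma~\ref{lem:refine}). If $Q>\theta$, then either the attack works with two identical views, or the adversary can guess the message. In the second case its estimate is much better, and the first attack applies.
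\end{itemize}

\subsection{Detailed Proof of Theorem \ref{thm:main}}

\begin{lemma}[Confusion]\label{lem:confuse}
Let $(Z,Z')$ be an exchangeable pair, each distributed as the adversary's view. Let $\mu$ and $\mu'$ be the posterior means of the codeword given the views $Z$ and $Z'$. Given $(Z,Z')$, draw the following independently: $(M,X)$ from the posterior given $Z$; $(M',X')$ from the posterior given $Z'$; and $F\in\{\pm1\}^n$ with independent coordinates and mean $(\mu+\mu')/2$. Let
\[
\mathcal B\triangleq\{M\ne M',\ \ip{X}{F}\ge\theta n,\ \ip{X'}{F}\ge\theta n\}.
\]
Then some adversary causes a decoding error with probability at least $\Pp(\mathcal B)/2$.
\end{lemma}
\begin{proof}
The triple $(M,X,Z)$ has the law of the actual message, codeword and view. Also, $(X',F)$ is independent of $(M,X)$ given $Z$, so the adversary can sample it. The adversary applies $e=X'\circ F$ if this is admissible, and flips nothing otherwise. On $\mathcal B$, Bob outputs $\hat M=\phi(X\circ X'\circ F)$.

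Exchanging primed and unprimed variables preserves the joint law, the event $\mathcal B$, and $\hat M$. Hence the disjoint events $\mathcal B\cap\{\hat M=M\}$ and $\mathcal B\cap\{\hat M=M'\}$ are equally likely, and the first has probability at most $\Pp(\mathcal B)/2$.
\end{proof}

We use the following form of Markov's inequality several times:
\begin{equation}\label{eq:markov}
V\in[-1,1],\quad\epsilon\in(0,1],\quad\E V\ge t+\epsilon\qquad\Longrightarrow\qquad\Pp(V\ge t)\ge\epsilon/2 .
\end{equation}

\begin{lemma}[The attack]\label{lem:attack}
A reliable sequence of rate $J(\tau_0)$, $\tau_0>0$, has $Q\le\kappa(\tau_0)$.
\end{lemma}
\begin{proof}
Suppose not. Then there are $s<1$, $\tau\in(0,\tau_0)$ and $a,\epsilon>0$ such that $a+\tau^2a^2\ge2\theta+3\epsilon$, and $q_n(s)\ge a+\epsilon$ for infinitely many $n$. Restrict to these $n$. Put $Z=Z_s$ and $\mu=\E[X|Z]$. Let $G$ be the indicator of $\|\mu\|^2\ge an$, so that $\Pp(G=1)\ge\epsilon/2$ by \eqref{eq:markov}.

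Given $Z$, draw $W\in\{\pm1\}^n$ with independent coordinates of mean $\tau\sgn(\mu_i)$, where $\sgn(0)=1$. Then draw $Z'$ from the conditional law of $Z$ given $(W,G)$. The pair $(Z,Z')$ is i.i.d.\ given $(W,G)$, and hence exchangeable. We apply Lemma~\ref{lem:confuse} to it.

\textit{The flips are affordable.} Let $\E_1$ denote expectation given $G=1$. By conditional independence and the Cauchy--Schwarz inequality,
\[
\E_1\ip{\mu}{\mu'}=\E_1\big\|\E_1[\mu|W]\big\|^2\ge\frac{(\E_1\ip{\mu}{W})^2}{n}=\frac{\tau^2(\E_1\sum_i|\mu_i|)^2}{n}\ge\tau^2a^2n,
\]
where the last step uses $|\mu_i|\ge\mu_i^2$. By \eqref{eq:markov}, with probability at least $\epsilon^2/4$ we have
\[
\|\mu\|^2\ge an,\qquad\|\mu'\|^2\ge an,\qquad\ip{\mu}{\mu'}\ge(\tau^2a^2-\epsilon)n .
\]
Given such $(Z,Z')$, both $\ip{\mu}{F}$ and $\ip{\mu'}{F}$ have mean at least $(\theta+\epsilon)n$ and variance at most $n$. Both are therefore at least $(\theta+\epsilon/2)n$ with probability $1-o(1)$. Given $(Z,Z',F)$, these two numbers are the means of the independent variables $\ip{X}{F}$ and $\ip{X'}{F}$. Applying \eqref{eq:markov} to each gives
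\[
\Pp\big(\ip{X}{F}\ge\theta n,\ \ip{X'}{F}\ge\theta n\big)\ge\epsilon^4/64-o(1).
\]

\textit{The messages differ.} The chain $M\to\sgn(\mu)\to W$ is a randomized encoder followed by $n$ uses of a BSC of capacity $J(\tau)<J(\tau_0)$, and $M'$ is a randomized guess of $M$ from $(W,G)$. The strong converse \cite{Wolfowitz} states that, at a rate above capacity, the probability of guessing a uniform message from the channel output tends to $0$ uniformly over encoders and decoders. By averaging, this includes randomized ones. The extra bit $G$ at most doubles this probability, and the non-uniformity of $M$ costs a constant factor. Thus $\Pp(M=M')\to0$.

It follows that $\Pp(\mathcal B)\ge\epsilon^4/64-o(1)$, which contradicts reliability.
\end{proof}

\begin{remark}\label{rmk:aware}
These two proofs use nothing about the form of the view. They remain valid with $(Z_s,M)$ in place of $Z_s$, both in Definition~\ref{def:reliable} and in $q_n(s)$.
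\end{remark}

From now on, $Y$ denotes the output on $X$ of a BSC with crossover probability $p$. This is the symmetric channel given by the constant $\theta$. If $r\ge r_0$, then Lemma~\ref{lem:compare} and \eqref{eq:extreme} give
\begin{equation}\label{eq:capable}
K(r_0/r)\le\tfrac1nD(Y).
\end{equation}

\begin{lemma}\label{lem:rate}
A reliable sequence of rate $R$ has $H(M|Y)=o(n)$. For every $\lambda\in[0,1]$ it satisfies
\[
R\le\Psi(\lambda)+K_M(\lambda)-\tfrac1nD(Y)+o(1),\qquad\Psi(\lambda)\triangleq\max_{x\in[0,1]}[J(\theta x)-\lambda J_\Delta(x)].
\]
\end{lemma}
\begin{proof}
Flipping each bit independently with probability $p-n^{-1/3}$ is admissible with probability $1-o(1)$. By Fano's inequality, the resulting word $\tilde Y$ has $H(M|\tilde Y)=o(n)$. We can couple $Y$ and $\tilde Y$ so that they differ in each coordinate with probability $n^{-1/3}$. Hence $H(M|Y)\le H(M|\tilde Y)+nH_2(n^{-1/3})=o(n)$.

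Since $H(M)\ge Rn-O(1)$, we get $Rn-o(n)\le I(M;Y)=D(Y|M)-D(Y)$. Finally, Lemma~\ref{lem:compare}, applied given each value of $M$, shows that $D(Y|M)\le n\Psi(\lambda)+nK_M(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:forced}
Let $r>r_0$ and let $f(x)=rJ(x)$. If $\Delta$ is constant, one may take $f(x)=J(\Delta x)$ instead. Let $\beta\in(0,1)$ and $R=J(\theta\beta)$. Every reliable sequence of rate $R$ satisfies
\begin{equation}\label{eq:forced}
f(\beta)-R\le(r-r_0)\bar Q .
\end{equation}
If $f(\beta)>R$, there is also a $\lambda\in(0,1)$, not depending on the sequence, for which
\begin{equation}\label{eq:tangent}
\lambda f(\beta)\le K_M(\lambda)-\tfrac1nD(Y)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $f(\beta)>R$. For either choice of $f$, we have $f\le J_\Delta$ and $J(\theta x)=g(f(x))$, where $g$ is concave and strictly increasing on $[0,r]$ with $g(0)=0$. Indeed, $g(y)=g_\theta(y/r)$ in the first case. In the second case $\Delta>\theta$ and $g=g_{\theta/\Delta}$.

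Let $\lambda$ be the slope of a supporting line of $g$ at the interior point $f(\beta)$. Then $0<\lambda\le R/f(\beta)<1$ and
\[
\Psi(\lambda)\le\max_{y\in[0,r]}[g(y)-\lambda y]=R-\lambda f(\beta).
\]
Lemma~\ref{lem:rate} now gives \eqref{eq:tangent}.

By convexity and $I(M;Z_1)\le Rn+1$, we have $K_M(\lambda)\le\lambda K_M(1)\le\lambda(R+K(1))+o(1)$. By \eqref{eq:capable}, $\frac1nD(Y)\ge\lambda K(r_0/r)$. Substituting both into \eqref{eq:tangent} and dividing by $\lambda$,
\[
f(\beta)-R\le K(1)-K(r_0/r)+o(1).
\]
For any $s\in(r_0/r,1)$, Lemma~\ref{lem:area} bounds $K(1)-K(r_0/r)$ by $(r-r_0)\bar q_n(s)+r(1-s)$. Letting $n\to\infty$ and then $s\to1$ proves \eqref{eq:forced}.
\end{proof}

\begin{lemma}\label{lem:refine}
Consider the erasure channel with $r_0<r<1$. Let $\beta\in(0,1)$ satisfy $\Gamma(\beta)>0$ and $r+(1-r)J(\beta)>\kappa(\theta\beta)$. Then every reliable sequence of rate $J(\theta\beta)$ has $Q\le\theta$.
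\end{lemma}
\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:forced} with $f=rJ$. If $Q>\theta$, there are $s\in(\lambda,1)$ and $\epsilon>0$ with $q_n(s)\ge\theta+\epsilon$ for infinitely many $n$. Restrict to these $n$.

\textit{The message can be guessed.} Apply Lemma~\ref{lem:confuse} with $Z'=Z=Z_s$. Here $\E\ip{X}{F}=nq_n(s)$, so $\ip{X}{F}\ge\theta n$ with probability at least $\epsilon/2$. Since $X$ and $X'$ are i.i.d.\ given $(Z,F)$, both inner products are at least $\theta n$ with probability at least $\epsilon^2/4$. Reliability then forces $\Pp(M=M')\ge\epsilon^2/4-o(1)$. Let $\hat m(z)$ be a most likely message given the view $z$, and put $\eta=\epsilon^2/10$. For large $n$,
\[
\Pp(\hat m(Z_s)=M)\ge\Pp(M=M')\ge2\eta .
\]

\textit{Conditioning.} Let $\mathcal D$ be the set of pairs $(m,x)$ with $\Pp(\hat m(Z_s)=m\mid X=x)\ge\eta$. Then $\Pp((M,X)\in\mathcal D)\ge\eta$. Replace the law of $(M,X)$ by its conditional law on $\mathcal D$. Message probabilities and error probabilities grow by a factor of at most $1/\eta$, so the new sequence is reliable with the same rate. All quantities below refer to it, while $\hat m$ is unchanged.

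The blowing-up lemma \cite{Marton} states that if a set has measure at least $\eta$ under a product measure on $n$ coordinates, then its Hamming neighborhood of radius $n^{2/3}$ has measure $1-o(1)$, uniformly over the set and the measure. Apply it to the set $\{z:\hat m(z)=m\}$ and the law of $Z_s$ given $X=x$, for each $(m,x)\in\mathcal D$. With probability $1-o(1)$, we get $M=\hat m(z)$ for some $z$ within distance $n^{2/3}$ of $Z_s$. There are $2^{o(n)}$ such $z$, so $H(M|Z_s)=o(n)$.

\textit{The estimate is now too good.} Fix $s'\in(s,1)$. Then $I(M;Z_{s'})-I(M;Z_s)=o(n)$. By Lemma~\ref{lem:area} and \eqref{eq:tangent},
\[
r\bar q_n(s')\ge\frac{K(s')-K(s)}{s'-s}=\frac{K_M(s')-K_M(s)}{s'-s}-o(1)\ge\frac{K_M(\lambda)}{\lambda}-o(1)\ge rJ(\beta)-o(1).
\]
By \eqref{eq:Q}, the new sequence has $Q\ge r+(1-r)J(\beta)>\kappa(\theta\beta)$. This contradicts Lemma~\ref{lem:attack}.
\end{proof}

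\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
For every $\beta'\in(0,\beta)$ there is a reliable sequence of rate $J(\theta\beta')$. By \eqref{eq:forced} and \eqref{eq:Q}, it satisfies $\Gamma(\beta')\le(r-r_0)(Q-r)/(1-r)$. Lemma~\ref{lem:attack} gives $Q\le\kappa(\theta\beta')$, and letting $\beta'\uparrow\beta$ proves the first claim.

For the second claim, suppose first that $\Gamma(\beta)\le0$. Then $rJ(\beta)\le\theta^2J(\beta)$, so $r<\theta$ and \eqref{eq:main} holds with $q=\theta$. Otherwise, Lemma~\ref{lem:refine} applies to all $\beta'<\beta$ close to $\beta$ and gives $Q\le\theta$. We again let $\beta'\uparrow\beta$.
\end{proof}

\section{Proofs of the Remaining Results}

\subsection{Proof of Theorem \ref{thm:det}}

Codes of distance $2\lfloor pn\rfloor+1$ give the lower bound. For the upper bound, suppose that some $R>\Comn(p)$ is achieved with $X=x(v)$, where $v$ is a uniform pair consisting of a message and $o(n)$ private bits.

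\textit{The adversary nearly knows the codeword.} Lemma~\ref{lem:rate} gives $H(X|Y)\le H(M|Y)+H(X|M)=o(n)$. Hence
\[
n(r-K(1))=I(X;Z_1)\le I(X;Y)+o(n)=nr_0-D(Y)+o(n).
\]
With \eqref{eq:capable}, this gives $K(1)-K(r_0/r)\ge r-r_0-o(1)$. Fix $s\in(r_0/r,1)$. By Lemma~\ref{lem:area}, the left side is at most $r-r_0-(rs-r_0)(1-\bar q_n(s))$. Thus $\bar q_n(s)\to1$, and
\begin{equation}\label{eq:close}
\E\big\|X-\E[X|Z_s]\big\|^2=n(1-q_n(s))=o(n).
\end{equation}

\textit{Many codewords have a close partner.} Fix $0<\epsilon<p(R-\Comn(p))$. We claim that $A(n,(2p-\epsilon)n)<2^{Rn-1}$ for infinitely many $n$. Otherwise, shortening to length $n'=\lfloor(1-\epsilon/p)n\rfloor$ gives, for all large $n'$, codes of distance greater than $2pn'$ and size at least $2^{(R-\epsilon/p)n-2}$. This contradicts the definition of $\Comn(p)$.

For these $n$, join two values of $v$ if their messages differ and their codewords are at distance less than $(2p-\epsilon)n$. Take a maximal matching in this graph. Choosing one unmatched vertex for each message that has one gives a code of distance at least $(2p-\epsilon)n$. Hence fewer than half of the messages have an unmatched vertex. Let $\sigma$ exchange matched vertices and fix the others. The event $\mathcal E=\{\sigma(v)\ne v\}$ has probability at least $1/2$.

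\textit{The attack.} Let $Z$ and $Z'$ be outputs of the thinned channel on $x(v)$ and $x(\sigma(v))$, independent given $v$. This pair is exchangeable. Apply Lemma~\ref{lem:confuse}, drawing $(M,X)$ and $(M',X')$ afresh from the posteriors. By \eqref{eq:close}, with probability $1-o(1)$ both $X$ and $x(v)$ are within Euclidean distance $o(\sqrt n)$ of $\mu$, and likewise $X'$ and $x(\sigma(v))$ of $\mu'$. Together with Chebyshev's inequality for $F$, this shows that with probability $1-o(1)$ both $\ip{X}{F}$ and $\ip{X'}{F}$ equal
\[
\tfrac12\big(n+\ip{x(v)}{x(\sigma(v))}\big)+o(n)\ge(\theta+\epsilon)n-o(n).
\]

It remains to show that $M\ne M'$ often. Let $c=\Pp(M=M'|Z,Z')$. If $c>0.9$, then each posterior gives some message probability above $0.9$. It is the same message for both, since otherwise $c\le0.2$. On $\mathcal E$, this message differs from that of $v$ or from that of $\sigma(v)$. Each of these two events has probability at most $0.1$, so $\Pp(\mathcal E,\,c>0.9)\le0.2$. Hence $\Pp(c\le0.9)\ge0.3$ and $\Pp(M\ne M')\ge0.03$. Thus $\Pp(\mathcal B)\ge0.03-o(1)$, a contradiction. \qed

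\subsection{Proof of Theorem \ref{thm:max}}

The lower bound is trivial if $\Gamma(\beta)\ge0$, and is proved in the Appendix otherwise.

For the upper bound, take codes of rate $R=J(\tau')>0$ with vanishing maximal error, and let $M$ be uniform. These codes remain reliable if the adversary is told $M$, since the maximal error allows a different strategy for each message. Lemma~\ref{lem:area}, applied given $M$, bounds $K_M'(s)$ by $\frac rn\E\|\E[X|Z_s,M]\|^2$. By Lemma~\ref{lem:attack} and Remark~\ref{rmk:aware}, it follows that $K_M(1)\le r\kappa(\tau')+o(1)$. Also, $\Psi(1)\le C_s(p,r)$ by \eqref{eq:extreme}. Lemma~\ref{lem:rate} with $\lambda=1$ gives $R\le C_s(p,r)+r\kappa(\tau')$, and letting $\tau'\uparrow\tau$ proves \eqref{eq:max}.

Now let $r\to0$. A maximizer $\beta$ in the definition of $C_s$ satisfies $J(\theta\beta)\ge r_0-r$, so it tends to $1$. Hence $C_s(p,r)=r_0-r+o(r)$. Since $\kappa(\theta)<1$, \eqref{eq:max} rules out $\Cmax(p,r)=r_0$ for all small $r>0$. As $\Cmax$ is nonincreasing in $r$, this covers all $r>0$. \qed

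\subsection{Proof of Theorem \ref{thm:myopic}}

The proof of \eqref{eq:max} applies to any symmetric side channel, and the adversary can thin its channel to any smaller capacity. Hence $\Cmax<r_0$ when $r>0$.

Let $r>r_0$ and $C=J(\theta\beta)$. We may assume that $\beta>0$. Apply Lemmas~\ref{lem:attack} and \ref{lem:forced} at rates increasing to $C$. Since $\bar Q\le Q$,
\begin{equation}\label{eq:general}
f(\beta)-J(\theta\beta)\le(r-r_0)\kappa(\theta\beta).
\end{equation}
For $f=rJ$ and $\beta=1$, this would say that $\kappa(\theta)\ge1$. Hence $C<r_0$.

If the side channel is a BSC with crossover probability $\gamma<p$, the adversary can simulate every constant $\Delta\in(\theta,1-2\gamma]$. For each of them, the derivation of \eqref{eq:general} gives
\[
J(\Delta\beta)-J(\theta\beta)\le\kappa(\theta\beta)\,(J(\Delta)-J(\theta)).
\]
Divide by $\Delta-\theta$ and let $\Delta\downarrow\theta$. Since $J'(x)=\artanh(x)/\ln2$, we obtain \eqref{eq:bsc}. This inequality does not involve $\gamma$, and it fails for all $\beta$ near $1$. \qed

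\subsection{Proofs of Corollaries \ref{cor:threshold} and \ref{cor:high}}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
For $r_0<r<1$, \eqref{eq:main} fails at $\beta=1$ because $\kappa(\theta)<1$. Hence $C(p,r)<r_0$, and the case $r=1$ follows by monotonicity.

Now put $r=r_0+\delta$ and $\beta=1-2a$. As $a,\delta\to0$,
\[
J(\theta\beta)=1-H_2(p+\theta a)=r_0-(1+o(1))\,a\theta\log\tfrac{1-p}{p},\qquad
\Gamma(\beta)=\delta-(r_0+o(1))H_2(a).
\]
Let $a_\delta=\delta/(r_0\log(1/\delta))$. For fixed $c>0$ we have $r_0H_2(ca_\delta)=(c+o(1))\delta$. Since $r_0<\theta$, Theorem~\ref{thm:main}(a) applies with $a=ca_\delta$ for any fixed $c>1$ and small $\delta$. This proves the upper bound on the loss. Letting $\delta\to0$ and using monotonicity gives $C(p,r)=r_0$ for all $r\le r_0$.

Finally, define $\beta=1-2a$ by $C(p,r_0+\delta)=J(\theta\beta)$. We have just shown that $\beta\to1$, so $r+(1-r)J(\beta)>\kappa(\theta\beta)$ for small $\delta$. Then \eqref{eq:main} with $q=\theta$ reads $\Gamma(\beta)\le\delta(1-\frac{2p}{1-r})$. Thus $r_0H_2(a)\ge(2p/H_2(p)-o(1))\delta$, which gives $a\ge(2p/H_2(p)-o(1))a_\delta$.
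\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:high}]
As $\theta\to0$, we have $J(\theta\beta)/r_0\to\beta^2$ uniformly in $\beta$, and so $\Gamma(\beta)/r_0\to\rho J(\beta)-\beta^2$ uniformly. Also, $r\le\rho\theta^2<\theta\beta$ for fixed $\beta>0$ and small $\theta$. Since $\kappa\le2\theta$, the limit for $\Cmax$ follows from Theorem~\ref{thm:max}.

For $C$, the case $\rho\le1$ is Corollary~\ref{cor:threshold}, so let $\rho>1$. Every $\beta\in(0,\beta_\rho)$ has $\rho J(\beta)<\beta^2$, so Theorem~\ref{thm:main}(a) gives $\liminf C/r_0\ge\beta_\rho^2$. Conversely, write $C=J(\theta\beta)$. For $\theta\le1/2$, Theorem~\ref{thm:main}(b) gives $\Gamma(\beta)/r_0\le2\theta(\rho-1)$, which is also true if $\beta=0$. Every limit point of $\beta$ is therefore at most $\beta_\rho$.
\end{proof}

\appendices

\section{Proof of the Lower Bounds in Theorems \ref{thm:main} and \ref{thm:max}}

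Assume that $\Gamma(\beta)<0$ and $\theta\beta>r$. For $\epsilon\in(0,1)$, put $c=\epsilon^2/2$ and
\[
N=2^{\lfloor n(J(\theta\beta-\epsilon)-\epsilon)\rfloor},\qquad
B=2^{\lceil n(rJ(\beta)+2\epsilon)\rceil},\qquad
w_0=2^{n(rJ(\beta)+\epsilon)}.
\]
Take $\epsilon$ so small that $\theta\beta-r\ge2\epsilon$ and $B\le N$ for large $n$. Fix an integer $k>8/c$.

\textit{The code.} Let $U_1,\dots,U_N\in\{\pm1\}^n$ be uniform and $2k$-wise independent. A random pseudolinear code has this property \cite{GI,RNBP}: multiply a uniform binary matrix by $N$ columns of the parity check matrix of a BCH code of design distance $2k+1$. Split the indices into bins of size $B$.

To send index $j$, Alice transmits $X=U_j\circ\nu$, where $\nu\in\{\pm1\}^n$ is private noise with i.i.d.\ coordinates of mean $\beta$. Say that $u$ \textit{passes} if $\ip{u}{X\circ e}\ge(\theta\beta-\epsilon)n$. Bob outputs the index of the unique passing word, if there is one.

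We show that for some realization of the code, the error probability tends to $0$ uniformly over all bins and adversaries when $j$ is uniform in the bin. This proves both lower bounds as $\epsilon\to0$. For Theorem~\ref{thm:main}(a) the message is the index. For Theorem~\ref{thm:max} the message is the bin, and Alice draws $j$ privately.

\textit{Reduction to subcubes.} For a fixed code and bin, we may assume that the adversary is deterministic and reads exactly $t=\lfloor rn\rfloor$ distinct bits, possibly adaptively. Its strategy partitions $\{\pm1\}^n$ into $2^t$ subcubes $\{x:x_S=z\}$ with $|S|=t$, and assigns an admissible $e$ to each. For a triple $(S,z,e)$, define
\[
w(u)\triangleq2^t\,\Pp\big((u\circ\nu)_S=z\big)=\prod_{i\in S}(1+\beta u_iz_i).
\]
For the subcube that contains $X$, we have $w(U_j)=\prod_{i\in S}(1+\beta\nu_i)$. The noise bits at the successively read coordinates are i.i.d., and $\E\log(1+\beta\nu_i)=J(\beta)$. Hence $w(U_j)>w_0$ with probability $o(1)$, uniformly over the code and the strategy.

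Let $\tilde w(u)$ equal $w(u)$ if $w(u)\le w_0$, and $0$ otherwise. With $X=u\circ\nu$, define
\begin{align*}
a(u)&\triangleq\tilde w(u)\,\Pp(u\text{ does not pass}\mid X_S=z),\\
b(u,u')&\triangleq\tilde w(u)\,\Pp(u'\text{ passes}\mid X_S=z),
\end{align*}
both being $0$ when $\tilde w(u)=0$. Put $h(u,u')=a(u)/(N-1)+b(u,u')$ and
\[
T\triangleq\sum_{j\in\text{bin}}\ \sum_{j'\ne j}h(U_j,U_{j'}).
\]
By a union bound, the error probability is at most $o(1)$ plus the average of $T/B$ over the $2^t$ subcubes.

\textit{First moments.} Let $U$ and $U'$ be independent and uniform. Weighting $U$ by $w(U)$ is the same as conditioning on $(U\circ\nu)_S=z$. Under this conditioning, $X=U\circ\nu$ is uniform on the subcube and $\nu$ keeps its original law. Now $\ip{U}{X\circ e}=\ip{\nu}{e}$ has mean at least $\theta\beta n$, and $\ip{u'}{X\circ e}$ has mean at most $rn$ for every fixed $u'$. Hoeffding's inequality gives
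\[
\E a(U)\le2^{-cn},\qquad\E b(U,u')\le2^{-cn}.
\]
The Chernoff bound shows that $U'$ passes with probability at most $2^{-nJ(\theta\beta-\epsilon)}$, so $N\,\E b(u,U')\le\tilde w(u)2^{-\epsilon n}$ for every $u$. Put $\Lambda=2B2^{-cn}$, and note that $\Lambda\ge2w_0$ and $\E w(U)=1$. It follows that, for all $u$ and $u'$, each of
\begin{equation}\label{eq:four}
h(u,u'),\qquad(N-1)\E h(u,U'),\qquad B\,\E h(U,u'),\qquad B(N-1)\E h(U,U')
\end{equation}
is at most $\Lambda$.

\textit{Higher moments.} Let $l<k$. Each term in the expansion of $T^l$ is nonnegative and depends on the words indexed by a set $I$ of at most $2l$ indices. Condition on these words, and split the pairs $(j,j')$ in $T$ according to which of $j$ and $j'$ lie in $I$. By $2k$-wise independence and \eqref{eq:four}, the conditional expectation of $T$ is at most $(4l^2+2l+2l+1)\Lambda\le4k^2\Lambda$. By induction, $\E T^k\le(4k^2\Lambda)^k$, and so
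\[
\Pp\big(T>2^{cn/2}\Lambda\big)\le(4k^2)^k2^{-ckn/2}.
\]
There are at most $2^n\cdot3^n\cdot2^n<2^{4n}$ choices of the bin, the subcube and the error string, and $ck/2>4$. Thus, with probability $1-o(1)$ over the code, $T/B\le2^{1-cn/2}$ for all of them. Every such code has the required property. \qed

\end{document}
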